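\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LM}{\mathcal{L}_{\mathrm{MAE}}}
\newcommand{\LA}{\mathcal{L}_{\mathrm{align}}}
\newcommand{\LU}{\mathcal{L}_{\mathrm{unif}}}
\newcommand{\LUM}{\mathcal{L}_{\textup{U-MAE}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Why Half Matters: Sharp Alignment Guarantees for Masked Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked autoencoders (MAE) perform a form of contrastive learning: Zhang, Wang and Wang proved that the reconstruction loss bounds the misalignment of inputs that share a masked target. Their bound is informative only when the loss is small, yet much of a heavily masked image is unpredictable. We show that the unpredictable part can be subtracted. For every data distribution and every model, if more than half of the patches are masked, the misalignment is controlled by the \emph{excess} of the loss over the Bayes loss at any lighter mask ratio. We find the optimal constant and, for normalized targets and outputs, the exact worst-case misalignment as a function of the two losses. The ratio one half is a sharp threshold: at or below it, the optimal constant is zero. As consequences, we bound the downstream error in terms of the excess loss, and we show that every distribution on $n$ normalized patches has a mask ratio at which the optimal model has misalignment at most $(1+o(1))/\ln n$. This rate and its constant are best possible.
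\end{abstract}

\section{Introduction}

Masked autoencoders \cite{mae} learn visual representations by predicting the hidden patches of an image from the visible ones, typically with a mask ratio of $\rho=0.75$. Zhang, Wang and Wang \cite{zww} explained this through contrastive learning. They call two inputs $x_1,x_1^+$ a positive pair when both are completed by the same masked target. Write $A(h)=\frac12\E\|h(x_1)-h(x_1^+)\|^2$ for the misalignment of a model $h$ on such pairs. For normalized outputs, their main theorem (Theorem 3.4 of \cite{zww}, with the constant from its proof) reads
\begin{equation}\label{eq:old}
\LM(h)\ \ge\ \tfrac12A(h)-\varepsilon ,
\end{equation}
where $\varepsilon$ is the error of an assumed pseudo-inverse of the decoder.

Inequality \eqref{eq:old} explains alignment by accurate reconstruction. Under heavy masking, however, no model reconstructs accurately. Since $A(h)\le1$ for normalized outputs, \eqref{eq:old} says nothing once the loss reaches $1/2$, even for an optimal model. This leads to the following question:
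\begin{center}
\emph{Does MAE align positive pairs when its loss stays large, and for which mask ratios?}
\end{center}

We answer it as follows. Suppose that $t$ of $n$ patches are visible, and let $R_T$ be the smallest loss achievable with $T>t$ visible patches. We prove that whenever $\rho>1/2$,
\begin{equation}\label{eq:new}
\LM(h)\ \ge\ R_T+\Big(1-\frac tT\Big)\Big(1-\frac t{n-1}\Big)A(h).
\end{equation}
Only finite second moments are assumed. In the standard setting $n=196$, $t=49$, the choice $T=195$ gives $\LM(h)\ge R_{195}+0.56\,A(h)$. Thus the coefficient in \eqref{eq:old} increases, and the error term $-\varepsilon$ is replaced by the irreducible loss. The reason for the condition $\rho>1/2$ is that the target is then large enough to contain a second input to the same model.

Our contributions are these:
\begin{itemize}
\item We prove \eqref{eq:new} and show that its constant is optimal for all $n,t,T$ with $\rho>1/2$. For normalized targets and outputs we determine exactly how large $A(h)$ can be, given the loss and a lower bound on $R_T$.
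\item We show that no inequality of the form \eqref{eq:new} with a positive constant holds when $\rho\le1/2$. We also characterize all mask distributions for which one holds.
\item We derive a downstream guarantee that depends on the excess loss. We also show that the worst-case misalignment of the optimal model, at the best mask ratio, is $(1+o(1))/\ln n$.
\end{itemize}

\section{Related Work}

\textbf{MAE and Contrastive Learning.} The closest work is \cite{zww} and its 2026 journal extension \cite{mpt}, whose Theorem 4 has the form \eqref{eq:old} with a decoder-dependent $\varepsilon$. An analogue for graph autoencoders appears in \cite{graph}. These results bound the misalignment by the whole loss. Kong and Zhang \cite{kong} and Yue et al.\ \cite{yue} argue that MAE learns invariance to the choice of mask. The quantity $V(h)$ below is an output-space version of the cross-view loss of \cite{yue}. Other recent theory concerns mask resampling \cite{resample} and identifiability \cite{cai}.

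\textbf{Agreement from Loss Curves.} Our first step compares a model with an average of its own predictions. This idea is established. It rests on the ambiguity decomposition of Krogh and Vedelsby \cite{kv} and on the variance reduction of U-statistics \cite{hoeffding}. Eaton et al.\ \cite{eaton} use it to bound the disagreement of independently trained models by a local drop of the learning curve, with a tight constant for stacking, and they note that a bounded monotone curve must be flat at some scale. Related arguments appear in Montanari's pinning lemma \cite{montanari} and in the analysis of Reed--Muller codes by Reeves and Pfister \cite{rp}. Theorem \ref{thm:V} is a version of this principle for masks. The positive pairs of \cite{zww} require more, because they come from \emph{different images}. The bound for these pairs, the exact trade-off, the threshold at one half and the matching constructions are, to our knowledge, new. One construction uses classical additive secret sharing \cite{isn,bl}.

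\textbf{Downstream Guarantees.} HaoChen et al.\ \cite{haochen} introduced the spectral contrastive loss and analyzed it on an augmentation graph. Wang et al.\ \cite{chaos} based guarantees on connectivity within classes. The uniformity-enhanced objective U-MAE and its first downstream bound are due to \cite{zww}. We combine these ingredients with our excess-loss inequality.

\section{Masked Autoencoders Align Positive Pairs Without Accurate Reconstruction}

Section \ref{sec:setup} fixes the setting. Section \ref{sec:main} derives the main theorem in two steps, and Section \ref{sec:sharp} shows that it cannot be improved. Full proofs are in Appendix \ref{app:proofs}.

\subsection{Setting and Notation}\label{sec:setup}

An image is a random vector $\bar x=(p_1,\dots,p_n)$ of patches $p_j\in\R^d$. For $J\subseteq[n]$, the view $p_J$ consists of the patches indexed by $J$ together with their positions, as in the MAE architecture. The visible set $S$ is a uniform $t$-subset of $[n]$, independent of the image, and $\rho=1-t/n$. The input is $x_1=p_S$ and the target is $x_2=p_{S^c}$.

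A model $h$ returns a prediction $h_i(x_1)\in\R^d$ for each $i\notin S$. Patches and predictions are square integrable. We write $|\cdot|$ for the Euclidean norm, and $\|u\|^2=\frac1{n-t}\sum_{i\notin S}|u_i|^2$ for the norm of a target view. With $i$ uniform in $S^c$,
\[
\LM(h)=\E\|h(x_1)-x_2\|^2=\E|h_i(p_S)-p_i|^2 .
\]
Equivalently, $i$ is uniform in $[n]$ and $S$ is a uniform $t$-subset of the $N=n-1$ other positions. Conditional expectations are always taken with $i$ fixed.

\textbf{The Bayes Loss.} For $1\le T\le N$ and a uniform $T$-subset $U$ of $[n]\setminus\{i\}$, let
\[
R_T=\E\big|p_i-\E[p_i\mid p_U]\big|^2 .
\]
Then $R_1\ge\dots\ge R_N$. With $t$ visible patches, the loss is minimized by the model $h^*_t$ that predicts $\E[p_i\mid p_S]$, and the minimum is $R_t$.

\textbf{Two Kinds of Positive Pairs.} Following \cite{zww}, let $x_1,x_1^+$ be conditionally independent inputs given the target $x_2$. Their \emph{misalignment} is
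\begin{equation}\label{eq:A}
A(h)=\tfrac12\E\|h(x_1)-h(x_1^+)\|^2=\E\big\|h(x_1)-\E[h(x_1)\mid x_2]\big\|^2=\min_\phi\E\|h(x_1)-\phi(x_2)\|^2 .
\end{equation}
For outputs of unit norm, $A(h)=1+\LA(h)$, where $\LA(h)=-\E\langle h(x_1),h(x_1^+)\rangle$ is the alignment loss of \cite{zww}.

We also use two masks of one image. Given $i$, draw $S$ and $S'$ independently and put $x_1'=p_{S'}$. The \emph{mask variance} is
\[
V(h)=\tfrac12\E|h_i(x_1)-h_i(x_1')|^2 .
\]

\textbf{Normalization and Constants.} We call the data and the model \emph{normalized} if $\E|p_i|^2=\E|h_i(x_1)|^2=1$. This holds when targets are normalized patch by patch, as in \cite{mae}, and outputs have unit norm, as in \cite{zww}. It is assumed only where stated. Throughout, $1\le t<T\le N$ and
\[
\gamma=\frac{N(T-t)}{T(N-t)}\in(0,1],\qquad r=\frac t{N-t},\qquad c=\frac{\gamma}{(1+r)^2}=\Big(1-\frac tT\Big)\Big(1-\frac tN\Big).
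\]
Note that $\rho>1/2$ if and only if $N-t\ge t$.

\subsection{The Excess Loss Controls Alignment}\label{sec:main}

\textbf{From Reconstruction to Mask Invariance.} A model that is sensitive to its mask can be improved by averaging it over the $t$-subsets of $T$ visible patches. The averaged model still has loss at least $R_T$, which limits the sensitivity.

\begin{theorem}\label{thm:V}
For every mask ratio, data distribution and model, $\LM(h)\ge R_T+\gamma V(h)$.
\end{theorem}

\textbf{From Mask Invariance to Alignment Across Images.} The next step passes from two views of one image to views of two images that share a target.

\begin{theorem}\label{thm:AV}
If $\rho>1/2$, then $A(h)\le(1+r)^2V(h)$ for every data distribution and model.
\end{theorem}

\noindent\textbf{Proof Sketch.} Apart from patch $i$, the target contains $N-t\ge t$ patches. Run the model on every $t$-subset of them and average its predictions of $p_i$. The result is a function of $x_2$, so it is admissible in \eqref{eq:A}. Now compare with the average prediction over all masks that hide $i$. The actual prediction is at $L^2$ distance $\sqrt{V(h)}$ from this average, and the one computed from $x_2$ is at distance at most $r\sqrt{V(h)}$.

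\medskip
The two steps give part (b) of our main theorem. For part (c), we also rescale the averaged model and mix the prediction computed from $x_2$ with the target patch itself.

\begin{theorem}[Main theorem]\label{thm:main}
The following hold for every data distribution and model.
\begin{enumerate}
\item[(a)] For every mask ratio, $\LM(h)\ge A(h)$.
\item[(b)] If $\rho>1/2$, then $\LM(h)\ge R_T+c\,A(h)$.
\item[(c)] Suppose that the data and the model are normalized, and put $\ell=\LM(h)-\frac14\LM(h)^2$. Then $R_T\le\ell$ and $A(h)\le\ell$ for every mask ratio. If $\rho>1/2$, $0\le R\le R_T$ and $R<1$, then
\begin{equation}\label{eq:psi}
A(h)\le\Psi(\ell,R):=\frac{(1+r)^2\,v\,(\ell-v)}{\ell-v+r^2v},\qquad
v=\min\Big\{\frac{\ell-R}{\gamma(1-R)},\ \frac{\ell}{1+r}\Big\},
\end{equation}
with the convention $\Psi(0,0)=0$.
\end{enumerate}
\end{theorem}

\textbf{Comparison to the Earlier Bound.} Part (a) is immediate from \eqref{eq:A}. We record it because it implies \eqref{eq:old} without a pseudo-inverse. Parts (b) and (c) apply also when the loss is large.

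For example, let $y$ be a uniform label in $[C]$ with one-hot vector $e_y$. Let $p_j=(e_y,\zeta_j)/\sqrt2$, where the $\zeta_j$ are independent random signs. The best unit-norm model predicts $(e_y,0)$ and has loss $2-\sqrt2$. Inequality \eqref{eq:old} then gives $A(h)\le4-2\sqrt2$, which is vacuous. Here $\ell=R_T=1/2$, so \eqref{eq:psi} gives the true value $A(h)=0$.

The Bayes loss is usually unknown. The proofs of Theorem \ref{thm:V} and of part (b) remain valid when $R_T$ is replaced by the loss of the averaged model, which is at least $R_T$ and can be estimated from samples.

The improvement passes to the features of an encoder--decoder model $h=g\circ f$. Recall from \cite{haochen,zww} that $\LU(f)=\E(f(x_1)^\top f(x_1^-))^2$ for independent inputs $x_1,x_1^-$, that $\mathcal L_{\mathrm{SCL}}=2\LA+\LU$, and that $\LUM(h)=\LM(h)+\lambda\LU(f)$.

\begin{corollary}\label{cor:feat}
Let $\rho>1/2$ and $|f|\equiv1$. Suppose that $\|g(z)-g(z')\|^2\ge|z-z'|^2/\Lambda$ for each fixed mask. Then, with $\lambda=c/(2\Lambda)$,
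\[
\LM(h)\ge R_T+\frac c\Lambda\big(1+\LA(f)\big),\qquad
\LUM(h)\ge R_T+\frac c{2\Lambda}\big(2+\mathcal L_{\mathrm{SCL}}(f)\big).
\]
\end{corollary}

\subsection{Optimality and the Threshold at One Half}\label{sec:sharp}

By a \emph{finite normalized instance} we mean a finitely supported image distribution, of any patch dimension, together with a model, such that all patches and all predictions are unit vectors. These instances lie within the setting of \cite{zww}.

\begin{theorem}\label{thm:sharp}
Fix $1\le t<T\le N$, $0<\ell<1$ and $0\le R\le\ell$. There is a sequence of finite normalized instances along which $\LM(h)\to2-2\sqrt{1-\ell}$, $\ \lim R_T\ge R$, and
\[
A(h)\ \longrightarrow\ \begin{cases}\Psi(\ell,R)&\text{if }\rho>1/2,\\ \ell&\text{if }\rho\le1/2.\end{cases}
\]
Moreover, the largest $c'$ for which $\LM(h)\ge R_T+c'A(h)$ holds on all finite normalized instances is $c$ if $\rho>1/2$, and $0$ if $\rho\le1/2$. The constants in Theorems \ref{thm:V}, \ref{thm:AV} and \ref{thm:main}(a) are also optimal.
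\end{theorem}

Thus Theorem \ref{thm:main}(c) is exact at every mask ratio. When $\rho>1/2$, the condition $\ell=R_T<1$ forces perfect alignment. When $\rho\le1/2$, knowing $R_T$ does not improve the worst-case bound at all.

\textbf{Other Masking Schemes.} The threshold is a special case of a combinatorial criterion, which also covers block masks and random mask ratios. Let $S$ follow any distribution on the nonempty proper subsets of $[n]$, independently of the image, and let $i$ be uniform in $S^c$. Define $\LM$ and $A$ as before. Put $R_{\mathrm{loo}}=\E|p_i-\E[p_i\mid p_{[n]\setminus\{i\}}]|^2$, and let $\mathcal S_i$ be the family of possible visible sets that omit $i$.

\begin{theorem}\label{thm:general}
For a fixed mask distribution, the following are equivalent.
\begin{enumerate}
\item[(i)] There is $c'>0$ such that $\LM(h)\ge R_{\mathrm{loo}}+c'A(h)$ for all patch dimensions, data distributions and models.
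\item[(ii)] For every $i$, each member of $\mathcal S_i$ is disjoint from some member of $\mathcal S_i$.
\end{enumerate}
\end{theorem}

\section{Consequences for Downstream Error and the Mask Ratio}

\subsection{A Classification Guarantee from the Excess Loss}

Let each image have a label $y$, uniformly distributed in $[C]$. Let $|f|\equiv1$ and $\mu_a=\E[f(x_1)\mid y=a]$. We apply the mean classifier to the mask-averaged feature, so that $\hat y(\bar x)=\arg\max_a\mu_a^\top\E[f(x_1)\mid\bar x]$.

\begin{assumption}\label{ass}
For some $\Lambda,\kappa>0$,
\[
\kappa\,\E|f(x_1)-\mu_y|^2\ \le\ \tfrac12\E|f(x_1)-f(x_1')|^2\ \le\ \Lambda V(h).
\]
\end{assumption}

The left inequality holds for every encoder if, within each class, the Markov chain $x_1\to x_1'$ has spectral gap at least $\kappa$. The right inequality is an averaged lower Lipschitz condition on the decoder.

\begin{theorem}\label{thm:down}
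Under Assumption \ref{ass}, for every mask ratio and with $\lambda=C\gamma\kappa/(2\Lambda)$,
\[
\Pr(\hat y(\bar x)\ne y)\le\frac{4\Lambda}{\gamma\kappa}\big(\LM(h)-R_T\big)+2\big(C\LU(f)-1\big)
=\frac{4\Lambda}{\gamma\kappa}\Big(\LUM(h)-R_T-\frac\lambda C\Big).
\]
\end{theorem}

The hypotheses differ from those of Theorem 4.1 in \cite{zww}, so the two bounds are not formally comparable. The present one has explicit constants and does not charge for unpredictable content. On the data of Section \ref{sec:main}, take $f=e_y$ and $g_i(z)=(z,0)/\sqrt2$. Then the bound equals zero although the reconstruction loss is $1/2$.

\subsection{How the Mask Ratio Governs Alignment}

Let $m=\lfloor N/2\rfloor$, so that $\rho>1/2$ means $t\le m$. Theorem \ref{thm:main}(b) with $T=t+1$ gives
\begin{equation}\label{eq:slope}
c_t\,A(h_t^*)\le R_t-R_{t+1},\qquad c_t=\frac{N-t}{N(t+1)},\qquad 1\le t\le m .
\end{equation}
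Up to discretization, the misalignment of the optimal model is therefore at most $(1-\rho)/\rho$ times the slope of the Bayes loss in $\rho$. The factor is $1/3$ at $\rho=0.75$. The Bayes loss is bounded, so its slope cannot be large everywhere. This yields a guarantee for all data distributions. In the next theorem the outputs are not required to be normalized.

\begin{theorem}\label{thm:ratio}
\begin{enumerate}
\item[(a)] Let $1\le t_0\le t_1\le m$ and $\Gamma=\sum_{t=t_0}^{t_1}c_t$. Draw $t\in\{t_0,\dots,t_1\}$ with probability $c_t/\Gamma$. For any models $h_t$ with $t$ visible patches,
\[
\sqrt{\E_tA(h_t)}\le\sqrt{\E_t[\LM(h_t)-R_t]}+\sqrt{(R_{t_0}-R_{t_1+1})/\Gamma}.
\]
\item[(b)] For $n\ge8$, with the supremum over all distributions of $n$ unit-norm patches of any dimension,
\[
\frac{1-2/\ln n}{\ln n+2\ln\ln n}\ \le\ \sup\ \min_{1\le t\le m}A(h_t^*)\ \le\ \frac1{\ln n-2}.
\]
The lower bound remains valid for finitely supported distributions and with the minimum taken over all $1\le t\le N$.
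\end{enumerate}
\end{theorem}

The schedule in (a) does not depend on the data, and it is close to log-uniform in the number of visible patches. The theorem concerns alignment alone. It does not say that the best-aligned ratio is best for classification, since a very small $t$ may discard the label. Taking a larger $t_0$ excludes such ratios.

\section{Conclusion}

When more than half of the patches are masked, the alignment of mask-induced positive pairs is controlled by the excess of the MAE loss over the Bayes loss at a lighter ratio. We determined the exact form of this control and showed that it disappears at one half. Our results are about population losses and do not address optimization or sample size. The optimality statements are worst-case: the extremal distributions store information in small perturbations of the patches, and we do not claim that natural images show a discontinuity at $\rho=1/2$.

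\begin{thebibliography}{99}
\bibitem{bl} J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. CRYPTO, 1988.
\bibitem{cai} Y. Cai and J. Q. Shi. An identifiability theory of masked prediction: mode blindness and mask schedules. arXiv:2608.01383, 2026.
\bibitem{eaton} E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta and J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.
\bibitem{haochen} J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
\bibitem{mae} K. He, X. Chen, S. Xie, Y. Li, P. Doll\'ar and R. Girshick. Masked autoencoders are scalable vision learners. CVPR, 2022.
\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics, 19, 1948.
\bibitem{isn} M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. IEEE Globecom, 1987.
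\bibitem{kong} X. Kong and X. Zhang. Understanding masked image modeling via learning occlusion invariant feature. arXiv:2208.04164, 2022.
\bibitem{kv} A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. NIPS, 1994.
\bibitem{resample} J. Medina Moreira, L. Bardone and L. Zdeborov\'a. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578, 2026.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 19, 2008.
\bibitem{rp} G. Reeves and H. D. Pfister. Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. IEEE Transactions on Information Theory, 70, 2024.
\bibitem{graph} L. Wang et al. Rethinking graph masked autoencoders through alignment and uniformity. arXiv:2402.07225, 2024.
\bibitem{chaos} Y. Wang, Q. Zhang, Y. Wang, J. Yang and Z. Lin. Chaos is a ladder: a new theoretical understanding of contrastive learning via augmentation overlap. ICLR, 2022.
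\bibitem{yue} X. Yue, L. Bai, M. Wei, J. Pang, X. Liu, L. Zhou and W. Ouyang. Understanding masked autoencoders from a local contrastive perspective. arXiv:2310.01994, 2023.
\bibitem{zww} Q. Zhang, Y. Wang and Y. Wang. How mask matters: towards theoretical understandings of masked autoencoders. NeurIPS, 2022. arXiv:2210.08344.
\bibitem{mpt} Q. Zhang, R. Zhou, Y. Wang and Y. Wang. A theoretical framework for masked pretraining (MPT). Journal of Machine Learning Research, 27, 2026. arXiv:2609.06460.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

For random vectors we write $\|Z\|_2^2=\E|Z|^2$. We abbreviate $L=\LM(h)$, $A=A(h)$ and $V=V(h)$.

\subsection{An Averaging Lemma}

The following fact about inclusion matrices is classical. We include a proof for completeness.

\begin{lemma}\label{lem:avg}
Let $1\le t<N$ and $t\le K\le N$. Let $\varphi$ be an $\R^d$-valued function of mean zero on the $t$-subsets of an $N$-set. For a $K$-subset $U$, let $\varphi^U$ be the average of $\varphi$ over the $t$-subsets of $U$. Then, for uniform $S$ and $U$,
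\[
\E|\varphi^U|^2\le\frac{t(N-K)}{K(N-t)}\,\E|\varphi(S)|^2 .
\]
The factor equals $1-\gamma$ for $K=T$, and $r^2$ for $K=N-t$.
\end{lemma}

\begin{proof}
We may take $d=1$. Let $M_k$ be the $0$--$1$ inclusion matrix with rows indexed by $(k+1)$-sets and columns by $k$-sets. For $1\le k\le N-1$,
\[
M_k^\top M_k=M_{k-1}M_{k-1}^\top+(N-2k)I .
\]
Indeed, the diagonal entries of the two products are $N-k$ and $k$. In both products, an off-diagonal entry is $1$ if the two sets share $k-1$ elements and $0$ otherwise.

The matrix $M_k$ has constant row sums and constant column sums. Hence $M_k$ and $M_k^\top$ map zero-sum vectors to zero-sum vectors. Their restrictions to such vectors are adjoint, so they have the same squared norm $\beta_k$. We have $\beta_0=0$, and the identity gives $\beta_k\le\beta_{k-1}+N-2k$. Therefore $\beta_k\le k(N-k-1)$.

Averaging from level $k$ to level $k+1$ is the map $M_k/(k+1)$. It multiplies the mean square of a zero-mean function by at most
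\[
\frac{\beta_k}{(k+1)^2}\cdot\frac{\binom Nk}{\binom N{k+1}}\le\frac{k(N-k-1)}{(k+1)(N-k)} .
\]
Composing these maps for $k=t,\dots,K-1$ gives $\varphi^U$, and the product of the factors telescopes.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:V} and \ref{thm:AV}}

Put
\[
Y=p_i,\qquad H=h_i(p_S),\qquad \bar H=\E[H\mid\bar x,i],\qquad \delta=H-\bar H .
\]
Then $V=\|\delta\|_2^2$. For $U\subseteq[n]\setminus\{i\}$ with $|U|\ge t$, let $H^U$ be the average of $h_i(p_{S'})$ over the $t$-subsets $S'$ of $U$, and let $\delta^U=H^U-\bar H$. Note that $H^U$ is a function of $(i,p_U)$.

If $U$ is uniform among the sets of its size, then $\delta$ and $\delta^U$ have mean zero given $(\bar x,i)$. They are thus orthogonal to every square-integrable function of $(\bar x,i)$, including $Y$ and $\bar H$. We apply Lemma \ref{lem:avg} for each fixed $(\bar x,i)$ and then take expectations.

\begin{proof}[Proof of Theorem \ref{thm:V}]
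By orthogonality, $L=\|\bar H-Y\|_2^2+V$. For a uniform $T$-subset $U$,
\[
R_T\le\|H^U-Y\|_2^2=\|\bar H-Y\|_2^2+\|\delta^U\|_2^2\le(L-V)+(1-\gamma)V=L-\gamma V.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AV}]
Let $Q=S^c\setminus\{i\}$. Given $(\bar x,i)$, it is a uniform subset of $[n]\setminus\{i\}$ of size $N-t\ge t$. Lemma \ref{lem:avg} gives
\begin{equation}\label{eq:Q}
\|\delta^Q\|_2\le r\sqrt V .
\end{equation}
Since $H^Q$ is a function of $(i,x_2)$, Eq.~\eqref{eq:A} yields
\[
\sqrt A\le\|H-H^Q\|_2=\|\delta-\delta^Q\|_2\le(1+r)\sqrt V.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:feat}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), take $\phi(x_2)=x_2$ in \eqref{eq:A}. Part (b) follows from Theorems \ref{thm:V} and \ref{thm:AV}.

For (c), let $s=\E[H^\top Y]=1-L/2$, so that $\ell=1-s^2$. Taking $\phi(x_2)=sx_2$ gives $A\le\|H-sY\|_2^2=\ell$. By orthogonality,
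\[
\|\bar H\|_2^2=1-V,\qquad \|\bar H-sY\|_2^2=\ell-V .
\]

\emph{Bounding $V$.} For a uniform $T$-subset $U$ we have $\E[(H^U)^\top Y]=s$ and $\|H^U\|_2^2\le1-\gamma V$. Hence, for every real $a$,
\[
R_T\le\|Y-aH^U\|_2^2\le1-2as+a^2(1-\gamma V).
\]
The choice $a=s$ gives $R_T\le\ell$. If $s\ne0$, then $1-\gamma V\ge s^2>0$ by Cauchy--Schwarz. The choice $a=s/(1-\gamma V)$ then gives $1-R\ge s^2/(1-\gamma V)$, that is,
\begin{equation}\label{eq:Vb}
V\le\frac{\ell-R}{\gamma(1-R)} .
\end{equation}
If $s=0$, then \eqref{eq:Vb} reads $V\le1/\gamma$, which holds because $V\le1$.

\emph{Bounding $A$.} Let $\rho>1/2$ and $w\in[0,1]$. The vector $(1-w)sY+wH^Q$ is a function of $(i,x_2)$, and
\[
H-(1-w)sY-wH^Q=(1-w)(\bar H-sY)+(\delta-w\delta^Q).
\]
The two terms on the right are orthogonal. By \eqref{eq:A} and \eqref{eq:Q},
\begin{equation}\label{eq:w}
A\le(1-w)^2(\ell-V)+(1+wr)^2V .
\end{equation}

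If $v=\ell/(1+r)$, then $\Psi(\ell,R)=\ell$ and the claim is already proved. Otherwise \eqref{eq:Vb} gives $V\le v<\ell/(1+r)$. The right side of \eqref{eq:w} is nondecreasing in $V$, so we may replace $V$ by $v$. Put $B=\ell-v>rv$ and choose $w=(B-rv)/(B+r^2v)\in(0,1]$. Then
\[
1-w=\frac{(1+r)rv}{B+r^2v},\qquad 1+wr=\frac{(1+r)B}{B+r^2v},
\]
and therefore
\[
A\le(1+r)^2\,\frac{r^2v^2B+B^2v}{(B+r^2v)^2}=\frac{(1+r)^2vB}{B+r^2v}=\Psi(\ell,R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:feat}]
The inputs $x_1$ and $x_1^+$ have the same mask. Hence
\[
A\ge\frac1{2\Lambda}\E|f(x_1)-f(x_1^+)|^2=\frac{1+\LA(f)}\Lambda .
\]
Insert this in Theorem \ref{thm:main}(b) to get the first inequality. Adding $\lambda\LU(f)$ to both sides gives the second.
\end{proof}

\subsection{Reduction to Finite Normalized Instances}

Our examples are easiest to describe when patches carry side information. A \emph{latent instance} consists of Euclidean random vectors $X_1,\dots,X_n$, targets $Y_j\in\R^d$ that are functions of $X_j$, and predictions $H_{i,S}\in\R^d$ that are functions of $X_S$. We define its $L$, $V$, $A$, Bayes losses and optimal models by the earlier formulas, using the middle expression in \eqref{eq:A} for $A$. The target is now $Y_i$, and we condition on $X_J$ in place of $p_J$.

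\begin{lemma}\label{lem:real}
Let $d\ge2$ and $\eta=\sqrt{2/d}$. Consider a latent instance, under any mask distribution, in which every $Y_j$ and every $H_{i,S}$ has law $\mathcal N(0,I_d/d)$. There is a finite normalized instance for which the square roots of $L$, $V$, $A$, all Bayes losses and all $A(h_t^*)$ are within $5\eta$ of their latent values. The claims about Bayes losses and $A(h_t^*)$ do not require predictions $H_{i,S}$ to be specified.
\end{lemma}

\begin{proof}
If $Z\sim\mathcal N(0,I_d/d)$, then $\E(|Z|-1)^2\le\E(|Z|^2-1)^2=\eta^2$. Let $\mathcal F$ be the finite family of all $Y_j$, all $H_{i,S}$ and all $\E[Y_j\mid X_J]$.

Take a refining sequence of finite partitions that generates the Borel sets, and let $X'_j$ be the cell containing $X_j$. By $L^2$ martingale convergence, a sufficiently fine partition satisfies
\begin{equation}\label{eq:mart}
\big\|\E[F\mid X'_J]-\E[F\mid X_J]\big\|_2\le\eta/3\qquad\text{for all }F\in\mathcal F,\ J\subseteq[n].
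\end{equation}
In particular, $\E[Y_j\mid X_j']$ is within $\eta/3$ of $Y_j$ in $L^2$. Moving it to a nearest unit vector costs at most $4\eta/3$. Since $d\ge2$, we can perturb the finitely many resulting unit vectors by at most $\eta/3$ so that distinct cells receive distinct unit vectors. Call the result $p_j$. Then $\|p_j-Y_j\|_2\le2\eta$. Also, $p_j$ and $X_j'$ generate the same $\sigma$-field, so \eqref{eq:mart} holds with $p_J$ in place of $X'_J$.

Let $h_i(p_S)$ be a nearest unit vector to $\E[H_{i,S}\mid p_S]$. The same estimate gives $\|h_i(p_S)-H_{i,S}\|_2\le2\eta$. Moreover, $\|\E[p_i\mid p_J]-\E[Y_i\mid X_J]\|_2\le3\eta$ for every $J$.

The claim for $L$ follows from the triangle inequality. The claim for $V$ follows because $\sqrt V$ is a seminorm dominated by the $L^2$ norm. For the remaining claims, \eqref{eq:mart} shows that for $F\in\mathcal F$ and any square-integrable $F'$,
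\[
\Big|\,\big\|F'-\E[F'\mid p_J]\big\|_2-\big\|F-\E[F\mid X_J]\big\|_2\Big|\le\|F'-F\|_2+\eta/3 .
\]
Apply this to the pairs $(F',F)$ given by $(p_i,Y_i)$, by $(h_i(p_S),H_{i,S})$ and by $(\E[p_i\mid p_S],\E[Y_i\mid X_S])$. Then average over the index $i$ and the mask, using Minkowski's inequality.
\end{proof}

In each construction below, the latent values do not depend on $d$. Letting $d\to\infty$, they are therefore limits of values of finite normalized instances.

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Let $s=\sqrt{1-\ell}$.

\emph{A Gaussian construction.} Fix any $v\in[0,\ell)$, and define $\sigma^2$ by $\sigma^2(1/t-1/N)=v$. We first describe one coordinate for one target position $i$. Let $Y$, $b$ and $(\xi_j)_{j\ne i}$ be independent centered Gaussians with variances $1$, $\ell-v$ and $\sigma^2$. Let $\bar\xi$ be the mean of all $N$ variables $\xi_j$, and put
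\[
Z_j=sY+b+\xi_j-\bar\xi\qquad(j\ne i).
\]
Write $\bar Z_U$ and $\bar\xi_U$ for averages over $U$. The prediction is $\bar Z_S$.

To form the instance, take $d$ independent copies of this system and scale them by $d^{-1/2}$. Do so independently for every $i$, obtaining vectors $Y_i$ and $Z_{ij}$. Let $X_j=(Y_j,(Z_{ij})_{i\ne j})$. By independence, all latent values can be computed in the scalar system.

For every nonempty $U$,
\[
\E[Y\bar Z_U]=s,\qquad \Var(\bar Z_U)=1-v+\sigma^2\Big(\frac1{|U|}-\frac1N\Big).
\]
The variance is $1$ for $|U|=t$, so Lemma \ref{lem:real} applies. It is $1-\gamma v$ for $|U|=T$.

The differences $Z_j-\bar Z_U=\xi_j-\bar\xi_U$ with $j\in U$ are jointly independent of $(Y,b,\bar\xi_U,(\xi_k)_{k\notin U})$, because all these variables are jointly Gaussian and the cross-covariances vanish. Hence $\E[Y\mid(Z_j)_{j\in U}]=\E[Y\mid\bar Z_U]$. The average of $\bar Z_S$ over masks is $sY+b$. We obtain
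\begin{equation}\label{eq:g1}
L=2-2s,\qquad V=v,\qquad R_T=1-\frac{s^2}{1-\gamma v}.
\end{equation}

Next fix $S$, and let $Q=S^c\setminus\{i\}$ and $\delta=\bar\xi_S-\bar\xi$. The variable $\delta$ has variance $v$ and is independent of $(Y,b)$. We have
\[
\bar Z_S=sY+b+\delta,\qquad \bar Z_Q=sY+b-r\delta .
\]
By the independence above with $U=Q$, conditioning $\bar Z_S$ on the target is the same as conditioning on $(Y,\bar Z_Q)$. Since $\bar Z_S=\bar Z_Q+(1+r)\delta$,
\begin{equation}\label{eq:g2}
A=(1+r)^2\Var(\delta\mid b-r\delta)=\frac{(1+r)^2v(\ell-v)}{\ell-v+r^2v}.
\end{equation}

For $\rho>1/2$, take $v$ as in \eqref{eq:psi}. Then $A=\Psi(\ell,R)$. Also $1-\gamma v\ge s^2/(1-R)$, which gives $R_T\ge R$. This proves the first case.

\emph{A secret-sharing construction.} We describe this construction for an arbitrary mask distribution, with the families $\mathcal S_i$ of Section \ref{sec:sharp}. Independently for each $i$, proceed as follows.

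Draw $\theta_i$ uniformly from the torus $(\R/\mathbb Z)^d$, identified with $[0,1)^d$. Let $G_i\sim\mathcal N(0,I_d/d)$ be a measurable function of $\theta_i$. Put $Y_i=sG_i+\sqrt\ell\,G_i'$, where $G'_i\sim\mathcal N(0,I_d/d)$ is independent of everything else. For each $S\in\mathcal S_i$, draw shares $(z_{i,S,j})_{j\in S}$ uniformly from the torus subject to having sum $\theta_i$, using fresh randomness for each $S$.

Let $X_j$ consist of $Y_j$ and all shares with last index $j$. Every $S\in\mathcal S_i$ recovers $\theta_i$, so we may set $H_{i,S}=G_i$. Then $L=2-2s$, and two further facts hold.
\begin{itemize}
\item If $i\notin U$ and $U$ contains a member of $\mathcal S_i$, then $\E[Y_i\mid X_U]=sG_i$, with mean squared error $\ell$.
\item If $i\in J$ and $J$ contains no member of $\mathcal S_i$, then $J$ misses a share from every sharing of $\theta_i$. The shares of $\theta_i$ that it holds are thus independent of $(\theta_i,G_i')$. Hence $\E[G_i\mid X_J]=\E[G_i\mid Y_i]=sY_i$, with mean squared error $\ell$.
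\end{itemize}
For uniform masks with $\rho\le1/2$, the set $S^c\setminus\{i\}$ has $N-t<t$ elements, so it contains no member of $\mathcal S_i$. Thus $R_T=A=\ell$, which proves the second case.

\emph{The linear constants.} For $\rho\le1/2$, the last construction gives
\[
\frac{L-R_T}A=\frac{(1-s)^2}{1-s^2}\longrightarrow0\qquad\text{as }\ell\to0 .
\]
So no positive $c'$ is valid, while $c'=0$ is valid because $L\ge R_T$.

In the Gaussian construction, which is available at every mask ratio, take $v=\ell^{3/2}$ and let $\ell\to0$. Since $(1-s)^2\le\ell^2=o(v)$, Eqs.~\eqref{eq:g1} and \eqref{eq:g2} give
\[
L-R_T=(1-s)^2+\frac{s^2\gamma v}{1-\gamma v}\sim\gamma v,\qquad V=v,\qquad A\sim(1+r)^2v .
\]
Hence $\gamma$, $(1+r)^2$ and $c$ are optimal.

Finally, $\Psi(\ell,0)=\ell$ because $\gamma\le1$. So at every mask ratio, $L/A$ can approach $(2-2s)/\ell=2/(1+s)$, which tends to $1$ as $\ell\to0$. The constant in Theorem \ref{thm:main}(a) is therefore optimal.
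\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Let $\pi(i,S)$ be the joint law of $(i,S)$, and let $\pi_0$ be its smallest positive value.

Assume (ii). For fixed $(i,S)$, put $e(i,S)=\E|h_i(p_S)-\E[p_i\mid p_{[n]\setminus\{i\}}]|^2$. By orthogonality,
\[
L-R_{\mathrm{loo}}=\sum_{i,S}\pi(i,S)\,e(i,S).
\]
In particular, $e(i,S)\le(L-R_{\mathrm{loo}})/\pi_0$ for all $S\in\mathcal S_i$. For each $S\in\mathcal S_i$, choose $S'\in\mathcal S_i$ disjoint from $S$. Then $h_i(p_{S'})$ is a function of $p_{S^c}$. By \eqref{eq:A},
\[
A\le\sum_{i,S}\pi(i,S)\,\E|h_i(p_S)-h_i(p_{S'})|^2\le2\sum_{i,S}\pi(i,S)\big(e(i,S)+e(i,S')\big)\le2\Big(1+\frac1{\pi_0}\Big)(L-R_{\mathrm{loo}}).
\]

Conversely, suppose that some $S\in\mathcal S_i$ meets every member of $\mathcal S_i$. Then $S^c$ contains no member of $\mathcal S_i$. The secret-sharing construction of Appendix \ref{app:sharp} has $L-R_{\mathrm{loo}}=(1-s)^2$ and $A\ge\pi_0(1-s^2)$. The ratio of these quantities tends to zero as $s\to1$. By Lemma \ref{lem:real}, (i) fails.
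\end{proof}

\subsection{Proof of Theorem \ref{thm:down}}

\begin{proof}
Write $f=f(x_1)$, and let $W$ be the matrix with rows $\mu_a^\top$. Put
\[
\Sigma=\E[ff^\top],\qquad\Sigma_b=W^\top W/C,\qquad\omega=\E|f-\mu_y|^2 .
\]
Then $\Sigma-\Sigma_b=\E[(f-\mu_y)(f-\mu_y)^\top]\succeq0$. Hence $\tr(\Sigma_b\Sigma)\le\tr(\Sigma^2)=\LU(f)$. Also $\E[\mu_y^\top f]=\tr\Sigma_b=1-\omega$. Therefore
\[
\E|Wf-e_y|^2=C\tr(\Sigma_b\Sigma)-2(1-\omega)+1\le C\LU(f)-1+2\omega .
\]
Averaging over the mask and using Jensen's inequality, the same bound holds with $\E[f\mid\bar x]$ in place of $f$.

A vector $z$ with $z_a\ge z_y$ for some $a\ne y$ satisfies $|z-e_y|^2\ge z_a^2+(1-z_y)^2\ge1/2$. By Markov's inequality,
\[
\Pr(\hat y(\bar x)\ne y)\le2\big(C\LU(f)-1\big)+4\omega .
\]
Assumption \ref{ass} and Theorem \ref{thm:V} give $\omega\le\Lambda V/\kappa\le\Lambda(L-R_T)/(\gamma\kappa)$. The second form of the bound follows by substituting $\lambda$.
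\end{proof}

\subsection{Proof of Theorem \ref{thm:ratio}}

\begin{proof}
\emph{Part (a).} Summing \eqref{eq:slope} gives
\begin{equation}\label{eq:sum}
\E_tA(h_t^*)\le(R_{t_0}-R_{t_1+1})/\Gamma .
\end{equation}
By \eqref{eq:A}, $\sqrt{A(\cdot)}$ is a seminorm dominated by the $L^2$ norm. Moreover, $\E\|h_t(x_1)-h_t^*(x_1)\|^2=\LM(h_t)-R_t$. Hence
\[
\sqrt{A(h_t)}\le\sqrt{\LM(h_t)-R_t}+\sqrt{A(h_t^*)} .
\]
Minkowski's inequality in $t$ completes the proof of (a).

\emph{Upper bound in (b).} Take $t_0=1$ and $t_1=m$. Since $c_t\ge\frac1{t+1}-\frac1N$ and $(n-2)/2\le m\le N/2$,
\[
\Gamma\ge\ln\frac{m+2}2-\frac12\ge\ln\frac{n+2}4-\frac12\ge\ln n-2 .
\]
Unit-norm patches have $R_1\le1$, so \eqref{eq:sum} gives the claim.

\emph{Lower bound in (b).} Let $K=\ln\ln n$, and let $u$ be uniform on $[-K,\ln n+K]$. Let all $Y_i$ and $\xi_{ij}$ be independent $\mathcal N(0,I_d/d)$ vectors, independent of $u$. Put
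\[
Z_{ij}=Y_i+e^{u/2}\xi_{ij},\qquad X_j=\big(u,Y_j,(Z_{ij})_{i\ne j}\big).
\]
For $|S|=t\ge1$ and $i\notin S$, the optimal prediction is
\[
\E[Y_i\mid X_S]=\frac{\sum_{j\in S}Z_{ij}}{t+e^u}=\frac{tY_i+e^{u/2}\sum_{j\in S}\xi_{ij}}{t+e^u}.
\]
The target $X_{S^c}$ determines $u$ and $Y_i$, and it is independent of $(\xi_{ij})_{j\in S}$. So for every $1\le t\le N$, the latent misalignment is
\[
A(h_t^*)=\E\frac{te^u}{(t+e^u)^2}=\frac1{\ln n+2K}\left[\frac{e^u}{t+e^u}\right]_{u=-K}^{u=\ln n+K}\ge\frac{1-2e^{-K}}{\ln n+2K}.
\]
Apply Lemma \ref{lem:real} and let $d\to\infty$.
\end{proof}

\section{Other Targets and Losses}

\textbf{Transformed Targets.} The proof of Theorem \ref{thm:main} uses only that the target $Y$ is a fixed function of patch $i$. It therefore covers raw inputs with normalized or hand-crafted patch targets, where $R_T$ is the Bayes loss for that target. Theorems \ref{thm:V}, \ref{thm:AV} and \ref{thm:main}(b) need only that $Y$ is a function of $(\bar x,i)$. They thus also cover targets computed from the whole image by a fixed teacher network.

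\textbf{Cross-Entropy.} Let the target $Y$ be a one-hot token, and let $h_i(p_S)$ be a probability vector with finite expected cross-entropy $\mathcal L_{\mathrm{CE}}(h)$. Let $U\supset S$ be a uniform $T$-subset of $[n]\setminus\{i\}$. Put $q=\E[Y\mid p_U]$, and let $\mathcal H_T$ be the expected entropy of $q$, in nats. A zero-sum vector $z$ satisfies $|z|^2\le\frac12\|z\|_1^2$. Together with Pinsker's inequality, this gives
\[
\mathcal L_{\mathrm{CE}}(h)-\mathcal H_T=\E\,\mathrm{KL}\big(q\,\|\,h_i(p_S)\big)\ge\E|q-h_i(p_S)|^2=\LM(h)-R_T .
\]
Hence $\mathcal L_{\mathrm{CE}}(h)\ge\mathcal H_T+\gamma V(h)$ at every mask ratio, and $\mathcal L_{\mathrm{CE}}(h)\ge\mathcal H_T+cA(h)$ when $\rho>1/2$. These bounds apply to the cross-entropy itself, whereas the corresponding discussion in \cite{mpt} passes to a spectral surrogate. We do not claim that their constants are optimal.

\end{document}
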